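\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\by}{\mathbf{y}}

\title{Limited Commitment with Many Tasks:\\
The Value of the First and the Second Message}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal with limited commitment contracts with one agent over many
independent copies of a finite screening problem. Payoffs add up across
tasks, and the principal hears everything the agent says. We ask what each
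message is worth in exact equilibrium, assuming generic second-period
payoffs, ties broken task by task, and a Slater-type condition. With two
types per task, the value of one message converges to the value of an
information design problem with stochastic dominance constraints, under any
positive limit on the rate of communication. The feasible experiments are
mixtures of monotone experiments with at most two posteriors. Thus one
message cannot, in general, deliver the extra posterior that a binding
incentive constraint calls for. With any finite number of types, a second
message, sent in reply to a public random question, asymptotically recovers
the full value of a noisy communication device. Further messages add nothing
in the limit.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper determines how many messages it takes to implement an optimal
mechanism under limited commitment when the agent has many tasks. A principal
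who cannot commit to his later decisions must control what he learns. He may
collect the agent's information in three ways:
\begin{enumerate}
\item The agent sends one message, which the principal observes
\citep{bs01}.
\item The two parties hold a conversation, all of which the principal
observes.
\item The agent reports to a device, and the principal observes only the
device's random output \citep{bs07,ds22}.
\end{enumerate}
\citet{ds24} show that the third way leads to a constrained information
design problem. With $N$ types, an optimal device needs at most $N$
posteriors plus one for each binding constraint. A device, however, must be
trusted to randomize as promised and to keep the report secret. It therefore
matters which of these posteriors can be obtained without one. The next
example shows what is at stake.

\begin{example}[The third posterior]\label{ex:third}
The agent's type $\theta\in\{0,1\}$ takes each value with probability $1/2$.
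The contract determines whether a project is cancelled. If it is not, the
principal later chooses $\ell$, $m$ or $r$. For a small $\varepsilon>0$, the
principal's payoff $v$ and the agent's payoff $u$ are
\[
\begin{array}{c|cccc}
 & \ell & m & r & \text{cancel}\\ \hline
v(\cdot,0) & \varepsilon & 0 & -3 & -3\\
v(\cdot,1) & -3\varepsilon & 0 & 1 & -3\\
u(\cdot,0) & 5 & 5 & 5 & 0\\
u(\cdot,1) & 2 & 4 & 1 & 0
\end{array}
\]
The principal chooses $\ell$ when his belief in type $1$ is below $1/4$, $r$
when it is above $3/4$, and $m$ otherwise. Consider the device that induces
the posteriors $0$, $3/4$ and $1$ with probabilities $3/7$, $2/7$ and $2/7$.
Either report gives type $0$ a payoff of $5$ and type $1$ a payoff of $16/7$.
Truthful reporting is optimal, and the principal earns more than $2/7$.

Now let there be $n$ independent projects and no device. We show that with
one message the principal earns at most $\varepsilon$ per project, whatever
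$n$ is. If he can ask one follow-up question, he earns more than $2/7$ per
project for all large $n$.
\end{example}

We study $n$ independent copies of a finite problem, with additive payoffs.
Throughout, second-period ties are broken task by task. Our limit results
also assume generic second-period payoffs and a Slater-type condition
(Assumptions \ref{as:generic} and \ref{as:slater}). All the equilibria we
construct are exact.

Theorem \ref{thm:one} solves the one-message problem when each task has two
types. As $n$ grows, its value converges to that of a constrained information
design problem for a single task. A device requires that the agent's marginal
payoff be monotone in her type \emph{in expectation}. One message requires
monotonicity in the sense of \emph{first-order stochastic dominance}, and in
the limit it imposes no other incentive constraint. A limit on the length of
the message adds one entropy constraint. Lemma \ref{lem:pairs} shows that the
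dominance constraints describe exactly the mixtures of monotone experiments
with at most two posteriors. So, when participation and message length are
not an issue, searching over monotone experiments with two posteriors gives
the value of one message. A device is needed only for the third posterior.

Theorem \ref{thm:two} shows that two messages are enough, for any finite
number of types. The agent first arranges her tasks in an order of her
choice. A question is then drawn in public, and she answers it. In the limit
this yields as much as any mechanism, with or without a device. By Example
\ref{ex:third}, two is the least number of messages with this property.

\paragraph{Related Literature:}
The single task is a finite version of the model in Section 4.1 of
\citet{ds24}, which follows \citet{bs07}. The idea that a replicated
communication problem has a constrained information design problem as its
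limit is due to \citet{lt19}, whose sender can commit. Here the informed
party cannot. Quotas across tasks are due to \citet{js07}; see also
\citet{ch07} and \citet{rsv13}. A quota limits how often the agent makes each
report, but it does not stop her from choosing which tasks receive which
realization of a lottery.

The construction behind Theorem \ref{thm:one} is a random source code, as in
rate--distortion theory. When the principal can commit to all decisions, the
one-message problem is close to the mismatched rate--distortion problem of
\citet{lapidoth97}, who gives a random coding bound for general alphabets;
see also \citet{lt20}. Limited commitment requires us to control the
posterior on every task after every message, and not only on average. The
dominance constraints resemble those that define the cutoff mechanisms of
\citet{dworczak20}, where they come from a robustness requirement.

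With a single task and two players, a finite conversation can be strictly
worse than a mediator \citep{ghps09,agt23}. Mediators have been replaced by
physical randomizing devices \citep{benporath98}, by computational limits
\citep{dhr00,uv02}, by correlation devices \citep{vf13}, and by additional
players. For the last case, \citet{kuwahara26} finds the least number of
rounds. Theorem \ref{thm:two} uses none of these resources. The
commit--challenge--response pattern of its mechanism comes from cryptography,
and it was suggested in particular by interactive hashing \citep{novy98}. Its
proof uses the walls of mod~2 homology covers of graphs, an idea we take from
\citet{ags12}.

\section{The model and the two programs}\label{sec:model}

\paragraph{Primitives}
A \emph{task} has a finite set $\Theta$ of $N\geq2$ types and a prior $\mu_0$
with full support. The principal (he) can commit to a first-period allocation
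$a_1$ in a finite set $A_1$. In the second period he chooses $a_2$ from a
nonempty finite set $\mathcal{A}(a_1)$. Let $A$ be the set of all such pairs
$a=(a_1,a_2)$. The principal's payoff is $v(a,\theta)$ and the agent's (her)
payoff is $u(a,\theta)$. There is an outside option $a^*$, with
$\mathcal{A}(a_1^*)=\{a_2^*\}$ and $u(a^*,\cdot)=0$. Transfers, if there are
any, are part of $a_1$. We extend $u$ and $v$ to lotteries and beliefs by
taking expectations.

An allocation $a$ is \emph{credible} at a belief $\mu$ if $a_2$ maximizes
$v((a_1,\cdot),\mu)$ on $\mathcal{A}(a_1)$. It is \emph{strictly credible} if
$a_2$ is the only maximizer. A lottery $\alpha\in\Delta(A)$ is credible at
$\mu$ if its support consists of allocations that are credible at $\mu$ and
have distinct first-period components.

There are $n$ tasks. The agent knows their types $\theta_1,\dots,\theta_n$,
which are independent draws from $\mu_0$. Each party's payoff is the average
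of the payoffs from the tasks.

\paragraph{Mechanisms}
After learning her types, the agent may reject the mechanism, in which case
every task receives $a^*$. Otherwise the mechanism determines the
first-period allocations, possibly at random. The principal observes them and
makes his second-period choices. We compare three classes of mechanisms, all
with finite message sets.
\begin{enumerate}
\item \emph{One message, with capacity $C\in(0,\infty]$.} The agent sends one
message, which the principal observes. Counting rejection, she has at most
$e^{nC}$ options.
\item \emph{Two messages.} The agent sends a message, a public lottery draws
a question, and the agent sends a second message. The principal observes all
three.
\item \emph{Devices.} The agent exchanges finitely many messages with a
device, which may randomize and may hide any part of the exchange from the
principal.
\end{enumerate}
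The solution concept is perfect Bayesian equilibrium. Like the program in
\citet{ds24}, we break ties by a selection: the second-period choice on a
task is a function of that task's first-period allocation and of the
principal's belief about that task. Let $V_n^1(C)$, $V_n^2$ and $V_n^d$ be
the suprema of the principal's equilibrium payoffs in the three classes.
Conversations of any finite length belong to the third class, and
$V_n^1(C)\leq V_n^2\leq V_n^d$.

\paragraph{The programs:}
For the first program let $\Theta=\{0,1\}$, and identify a belief with the
probability of type $1$. Define the agent's marginal payoff and the relative
entropy by
\[
h(\alpha)=u(\alpha,1)-u(\alpha,0),\qquad
K(\mu)=\mu\log\frac{\mu}{\mu_0}+(1-\mu)\log\frac{1-\mu}{1-\mu_0}.
\]
An \emph{experiment} is a finitely supported distribution $\tau$ over pairs
$(\mu,\alpha)$, with $\alpha$ credible at $\mu$, such that
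$\E_\tau[\mu]=\mu_0$. The first program is
\begin{equation}\tag{CID$_1$}\label{eq:one}
V^1(C)=\sup_\tau\ \E_\tau[v(\alpha,\mu)]\quad\text{s.t.}\quad
\left\{\begin{array}{l}
\E_\tau[u(\alpha,\mu)]\geq0,\qquad \E_\tau[K(\mu)]\leq C,\\[2pt]
\E_\tau\big[(\mu-\mu_0)\one\{h(\alpha)\geq c\}\big]\geq0
\ \text{ for all }c\in\mathbb{R}.
\end{array}\right.
\end{equation}
We call the constraints on the second line the \emph{dominance constraints}.

The second program allows any $N$. A \emph{scheme} is a distribution $P$ on
$\Theta\times A$, with marginal $\mu_0$ on $\Theta$, such that every $a$ of
positive probability is credible at the posterior $P(\cdot\,|\,a)$. Let
$U_P(\theta,\theta')=\sum_aP(a\,|\,\theta')u(a,\theta)$. The second program
chooses a scheme and a vector $x\in\mathbb{R}^\Theta$:
\begin{equation}\tag{CID$_2$}\label{eq:two}
V^2=\sup_{P,x}\ \E_P[v]\quad\text{s.t.}\quad
\left\{\begin{array}{l}
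\E_P[u]\geq0,\\[2pt]
U_P(\theta,\theta)-x(\theta)\geq U_P(\theta,\theta')-x(\theta')
\ \text{ for all }\theta,\theta'.
\end{array}\right.
\end{equation}
This is the problem of designing a device for one task, with two relaxations
that come from linking the tasks. Participation is required only on average,
and reports carry shadow prices $x$ that nobody pays. In particular, $V^2$ is
at least the value of the optimal device for a single task. With two types, a
suitable $x$ exists if and only if $\E_P[(\theta-\mu_0)h(a)]\geq0$.

\paragraph{Assumptions:}
We use two assumptions.

\begin{assumption}[Generic second-period payoffs]\label{as:generic}
Every allocation that is credible at $\mu_0$ is strictly credible at $\mu_0$.
Moreover, if a lottery is credible at $\mu$, then there are beliefs
arbitrarily close to $\mu$ at which all allocations in its support are
strictly credible.
\end{assumption}

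This holds for all $v$ outside a null set. Indeed, generically there are no
ties at $\mu_0$. Generically, too, at any $\mu$ the payoff differences
between the selected actions and those tied with them are linearly
independent on the support of $\mu$.

\begin{assumption}[Slater-type condition]\label{as:slater}
Some allocation $a^\circ$ that is credible at $\mu_0$ satisfies
$u(a^\circ,\mu_0)>0$ and gives different types different payoffs.
\end{assumption}

\section{Main results}\label{sec:main}

\subsection{One message}

\begin{theorem}\label{thm:one}
Suppose that each task has two types, and let $C\in(0,\infty]$. Then
$V_n^1(C)\leq V^1(C)$ for every $n$. Under Assumptions \ref{as:generic} and
\ref{as:slater},
\[
\lim_{n\to\infty}V_n^1(C)=V^1(C).
\]
\end{theorem}

The proof is in Appendix \ref{app:one}. From the principal's point of view,
the types of the other tasks add noise to what the message says about a given
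task. The agent, however, knows this noise when she speaks. Monotonicity must
therefore hold for every realization of it, and this yields the dominance
constraints.

To see why there are no further constraints, call an experiment \emph{simple}
if it is a point mass, or if it has two atoms $(\mu^-,\alpha^-)$ and
$(\mu^+,\alpha^+)$ with $\mu^-<\mu_0<\mu^+$ and $h(\alpha^-)\leq
h(\alpha^+)$.

\begin{lemma}\label{lem:pairs}
With two types, an experiment satisfies the dominance constraints if and only
if it is a finite mixture of simple experiments.
\end{lemma}

The principal can implement a mixture by dividing the tasks into groups. To
implement a simple experiment on a group, he publishes a list of subsets of
equal size. The agent picks one, and its tasks receive $\alpha^+$ while the
rest receive $\alpha^-$. She picks the subset that contains the most tasks of
type $1$. Since the list is short relative to the set of all subsets, the fit
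is imperfect. The length of the list determines how imperfect it is, and
hence the posteriors.

\begin{cor}\label{cor:support}
In \eqref{eq:one} it is enough to consider mixtures of at most three simple
experiments. If $C=\infty$ and $u\geq0$, it is enough to consider simple
experiments.
\end{cor}

\begin{example}[Example \ref{ex:third} continued]
Both assumptions hold, with $a^\circ=m$. The marginal payoffs of $\ell$, $m$,
$r$ and cancellation are $-3$, $-1$, $-4$ and $0$. At a belief of at most
$1/2$, every credible lottery has $h\geq-3$. Hence every lottery in a simple
experiment has $h\geq-3$. If such a lottery uses $r$, it must cancel with
probability at least $1/4$, and it gives the principal at most $0$. If it
does not use $r$, it gives him at most $\varepsilon$. By Theorem
\ref{thm:one} and Lemma \ref{lem:pairs}, $V_n^1(\infty)\leq\varepsilon$ for
every $n$. On the other hand, the device in Example \ref{ex:third} shows that
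$V^2>2/7$.
\end{example}

\subsection{Two messages}

\begin{theorem}\label{thm:two}
Let each task have any finite number of types. Then $V_n^d\leq V^2$ for every
$n$. Under Assumptions \ref{as:generic} and \ref{as:slater},
\[
\lim_{n\to\infty}V_n^2=\lim_{n\to\infty}V_n^d=V^2.
\]
For any given accuracy, the sets of questions and of second messages can be
chosen independently of $n$.
\end{theorem}

The proof is in Appendix \ref{app:two}. The principal publishes a table with
one row for each task and one column for each of finitely many \emph{keys}.
Each entry is a type. The agent secretly picks a key and assigns her tasks to
the rows so that their types match that column as well as possible. This
assignment is her first message, and it reveals nothing about the key.

Each question is a partition of the keys into small cells. The agent answers
by naming a cell, and that cell determines the allocation in every row. If
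she names the cell that contains her key, the principal's belief about a task
is close to the frequency of types in its row within that cell. Because the
question is random, so is this belief.

The difficulty is to find a table that the agent cannot exploit. She might
assign her tasks so that every question has \emph{some} attractive answer.
Lemma \ref{lem:design} builds a table for which any plan of answers has
nearly the same effect as misreporting to the device.

\begin{remark}[Downstream decisions]
The proofs approximate every feasible point of the two programs, and not only
the optimal ones. They therefore apply when second-period decisions are made
by third parties who observe the communication, as in models of aftermarkets.
Credibility and Assumption \ref{as:generic} then refer to the third parties'
payoffs.
\end{remark}

\begin{remark}[Limits of the results]
We do not characterize the value of one message with more than two types. The
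number of tasks that the proof of Theorem \ref{thm:two} requires is extremely
large, and we do not obtain a useful rate. Additive payoffs matter for that
theorem: the principal learns a great deal about the profile of types, and
only his belief about each single task is controlled.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem[Arieli et~al.(2023)]{agt23}
Arieli, I., I.~Geffner, and M.~Tennenholtz (2023): ``The value of mediation
in long cheap talk,'' arXiv:2312.14793.

\bibitem[Arzhantseva et~al.(2012)]{ags12}
Arzhantseva, G., E.~Guentner, and J.~\v{S}pakula (2012): ``Coarse
non-amenability and coarse embeddings,'' \emph{Geometric and Functional
Analysis}, 22.

\bibitem[Ben-Porath(1998)]{benporath98}
Ben-Porath, E. (1998): ``Correlation without mediation: Expanding the set of
equilibrium outcomes by `cheap' pre-play procedures,'' \emph{Journal of
Economic Theory}, 80.

\bibitem[Bester and Strausz(2001)]{bs01}
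Bester, H. and R.~Strausz (2001): ``Contracting with imperfect commitment and
the revelation principle: The single agent case,'' \emph{Econometrica}, 69.

\bibitem[Bester and Strausz(2007)]{bs07}
Bester, H. and R.~Strausz (2007): ``Contracting with imperfect commitment and
noisy communication,'' \emph{Journal of Economic Theory}, 136.

\bibitem[Chakraborty and Harbaugh(2007)]{ch07}
Chakraborty, A. and R.~Harbaugh (2007): ``Comparative cheap talk,''
\emph{Journal of Economic Theory}, 132.

\bibitem[Dodis et~al.(2000)]{dhr00}
Dodis, Y., S.~Halevi, and T.~Rabin (2000): ``A cryptographic solution to a
game theoretic problem,'' \emph{CRYPTO 2000}.

\bibitem[Doval and Skreta(2022)]{ds22}
Doval, L. and V.~Skreta (2022): ``Mechanism design with limited commitment,''
\emph{Econometrica}, 90.

\bibitem[Doval and Skreta(2024)]{ds24}
Doval, L. and V.~Skreta (2024): ``Constrained information design,''
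\emph{Mathematics of Operations Research}, 49. First circulated in 2018.

\bibitem[Dworczak(2020)]{dworczak20}
Dworczak, P. (2020): ``Mechanism design with aftermarkets: Cutoff
mechanisms,'' \emph{Econometrica}, 88.

\bibitem[Erd\H{o}s and Tetali(1990)]{et90}
Erd\H{o}s, P. and P.~Tetali (1990): ``Representations of integers as the sum
of $k$ terms,'' \emph{Random Structures and Algorithms}, 1.

\bibitem[Goltsman et~al.(2009)]{ghps09}
Goltsman, M., J.~H\"orner, G.~Pavlov, and F.~Squintani (2009): ``Mediation,
arbitration and negotiation,'' \emph{Journal of Economic Theory}, 144.

\bibitem[Jackson and Sonnenschein(2007)]{js07}
Jackson, M.~O. and H.~F. Sonnenschein (2007): ``Overcoming incentive
constraints by linking decisions,'' \emph{Econometrica}, 75.

\bibitem[Kuwahara(2026)]{kuwahara26}
Kuwahara, K. (2026): ``When communication design substitutes for information
design,'' arXiv:2612.44555.

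\bibitem[Lapidoth(1997)]{lapidoth97}
Lapidoth, A. (1997): ``On the role of mismatch in rate distortion theory,''
\emph{IEEE Transactions on Information Theory}, 43.

\bibitem[Le~Treust and Tomala(2019)]{lt19}
Le~Treust, M. and T.~Tomala (2019): ``Persuasion with limited communication
capacity,'' \emph{Journal of Economic Theory}, 184.

\bibitem[Le~Treust and Tomala(2020)]{lt20}
Le~Treust, M. and T.~Tomala (2020): ``Point-to-point strategic
communication,'' \emph{IEEE Information Theory Workshop}.

\bibitem[McDiarmid(1998)]{mcdiarmid98}
McDiarmid, C. (1998): ``Concentration,'' in \emph{Probabilistic Methods for
Algorithmic Discrete Mathematics}, Springer.

\bibitem[Naor et~al.(1998)]{novy98}
Naor, M., R.~Ostrovsky, R.~Venkatesan, and M.~Yung (1998): ``Perfect
zero-knowledge arguments for NP using any one-way permutation,''
\emph{Journal of Cryptology}, 11.

\bibitem[Renault et~al.(2013)]{rsv13}
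Renault, J., E.~Solan, and N.~Vieille (2013): ``Dynamic sender--receiver
games,'' \emph{Journal of Economic Theory}, 148.

\bibitem[Urbano and Vila(2002)]{uv02}
Urbano, A. and J.~E. Vila (2002): ``Computational complexity and
communication: Coordination in two-player games,'' \emph{Econometrica}, 70.

\bibitem[Vida and Forges(2013)]{vf13}
Vida, P. and F.~Forges (2013): ``Implementation of communication equilibria
by correlated cheap talk: The two-player case,'' \emph{Theoretical
Economics}, 8.

\end{thebibliography}

\appendix

\section{Proofs of Section 3.1}\label{app:one}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
Simple experiments satisfy the dominance constraints, and these constraints
are linear. Conversely, suppose that $\tau$ satisfies them. The measures
$(\mu_0-\mu)_+\tau$ and $(\mu-\mu_0)_+\tau$ have the same mass. The
constraints say that $h$ is stochastically larger under the second. Matching
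the quantiles of $h$ gives a coupling $(w_{ij})$ of the two measures such
that $h(\alpha_i)\leq h(\alpha_j)$ whenever $w_{ij}>0$. For each such pair,
\[
\frac{w_{ij}}{\mu_0-\mu_i}\,\delta_{(\mu_i,\alpha_i)}
+\frac{w_{ij}}{\mu_j-\mu_0}\,\delta_{(\mu_j,\alpha_j)}
\]
is a multiple of a simple experiment. These measures, together with the atoms
of $\tau$ at $\mu_0$, add up to $\tau$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:support}]
Write a feasible experiment as a mixture of simple ones and optimize the
weights. Apart from nonnegativity, this linear program has three constraints:
the weights sum to one, participation, and capacity. It has a solution with
at most three positive weights. If $C=\infty$ and $u\geq0$, only the first
constraint remains.
\end{proof}

\paragraph{A code with uniform posteriors:}
Identify a profile of types with the set $\theta\subseteq\{1,\dots,n\}$ of
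tasks of type $1$. Call $\theta$ \emph{typical} if
$\big||\theta|-\mu_0n\big|\leq n^{2/3}$. By Hoeffding's inequality, $\theta$
is atypical with probability at most $2\exp(-2n^{1/3})$.

\begin{lemma}\label{lem:code}
Fix $0<\mu^-<\mu_0<\mu^+<1$. Define $q$ by $q\mu^++(1-q)\mu^-=\mu_0$, and let
$I=qK(\mu^+)+(1-q)K(\mu^-)$. For all large $n$ there is a nonempty family
$\mathcal{C}$ of at most $2e^{nI}$ sets of $\lfloor qn\rfloor$ tasks with the
following properties. Let $y$ be drawn uniformly from the members of
$\mathcal{C}$ that maximize the overlap $|\theta\cap y|$.
\begin{enumerate}
\item[(a)] For every typical $\theta$, the overlap is at least
$q\mu^+n-o(n)$.
\item[(b)] Every $y\in\mathcal{C}$ has positive probability, and
$\Pr(\theta\text{ typical}\,|\,y)=1-o(1)$.
\item[(c)] $\Pr(t\in\theta\,|\,y)$ equals $\mu^++o(1)$ if $t\in y$, and
$\mu^-+o(1)$ if $t\notin y$.
\end{enumerate}
The error terms are uniform in $\theta$, $y$ and $t$.
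\end{lemma}

We use the Bernstein form of the bounded differences inequality
\citep[Section 3]{mcdiarmid98}. Let $F$ be a function of independent
Bernoulli($p$) variables, and suppose that changing variable $i$ changes $F$
by at most $c_i$. Then
\begin{equation}\label{eq:bernstein}
\Pr(|F-\E F|\geq s)\leq
2\exp\Big(-\frac{s^2}{2p\sum_ic_i^2+\frac23s\max_ic_i}\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:code}]
Let $Y$ be the family of all sets of $\lfloor qn\rfloor$ tasks. Put
$M=e^{nI}$ and $p=M/|Y|$. The number $I$ is the mutual information between a
type and a binary signal with posteriors $\mu^\pm$. Both posteriors are
interior, so $I$ is less than the entropy of the signal. Hence $p$ is
exponentially small in $n$.

\emph{Step 1: Candidates.} If $|\theta|=w$, the overlap of $\theta$ with a
uniform member of $Y$ is hypergeometric. Let $G_w(k)$ be the probability that
it is at least $k$. Let $k_w$ be the largest $k$ with $MG_w(k)\geq n^2$, and
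put $N_w=MG_w(k_w)$. Call $y$ a \emph{candidate} for $\theta$ if
$|\theta\cap y|\geq k_w$. By symmetry, a fixed $y$ is a candidate with
probability $N_w/M$ conditional on $|\theta|=w$.

Consecutive positive hypergeometric probabilities differ by a factor of at
most $n^2$. So either $N_w\leq2n^4$, or $k_w$ is the largest possible
overlap.

By Stirling's formula, for $k$ above the mean, $-n^{-1}\log G_w(k)$ is within
$o(1)$ of the mutual information of the $2\times2$ table with these margins
and overlap $k$. That mutual information is strictly increasing in $k/n$.
Hence $k_w=q\mu^+n+o(n)$ for typical sizes $w$. In particular $N_w\leq2n^4$
for these sizes. Also, at $k=k_w$ the ratio of the probability of $k+1$ to
that of $k$ tends to $\mu^-(1-\mu^+)/(\mu^+(1-\mu^-))<1$, and this ratio
decreases in $k$. So, given a typical size and given that $y$ is a candidate,
\begin{equation}\label{eq:excess}
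\Pr\big(|\theta\cap y|-k_w\geq s\big)\leq e^{-\Omega(s)}.
\end{equation}

\emph{Step 2: Distant sets rarely compete.} Call $y,y'\in Y$ \emph{close} if
$|y\setminus y'|\leq(\log n)^2$. Each set is close to $B=e^{o(n)}$ sets. If
$y$ and $y'$ are not close, let $m(y,y')$ be the probability that $\theta$ is
typical and both are candidates. If they are close, put $m(y,y')=0$. We claim
that, for large $n$,
\begin{equation}\label{eq:compete}
p\sum_{y'}m(y,y')\leq\frac{4n^8}{M},\qquad
m(y,y')\leq\frac{1}{n^{20}M}.
\end{equation}
The probability that $\theta$ is typical and $y$ is a candidate is at most
$2n^4/M$. A typical $\theta$ has at most $2n^4/p$ candidates. This gives the
first bound.

For the second, let $d=|y\setminus y'|$. Condition on a typical size $w$ and
on $|\theta\cap y|=k\geq k_w$. The difference
$|\theta\cap y'|-|\theta\cap y|$ is then a difference of two independent
hypergeometric variables with $d$ draws each. Its mean is at most
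$-2\kappa d$, where $\kappa=(\mu^+-\mu^-)/4$. By Hoeffding's inequality for
sampling without replacement, it exceeds $-\kappa d$ with probability
$e^{-\Omega(d)}$. By \eqref{eq:excess}, $k-k_w\geq\kappa d$ also has
probability $e^{-\Omega(d)}$. If neither event occurs, $y'$ is not a
candidate. Since $d>(\log n)^2$, the second bound follows.

\emph{Step 3: The code.} Form $S\subseteq Y$ by including each set
independently with probability $p$. Let $R$ consist of the members of $S$
that are close to another member, and put $\mathcal{C}=S\setminus R$. With
probability $1-o(1)$, $|S|\leq2M$. Choose $b>0$ such that
$(Bp)^{1/2}\leq e^{-bn}$ for large $n$. For a large constant $L$ we have
$|Y|(Bp)^{L+1}\to0$. So, with probability $1-o(1)$, no member of $S$ is close
to more than $L$ others. We work on this event.

We claim that, for each fixed $f:Y\to[0,1]$, outside an event of probability
at most $e^{-n^2}$,
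\begin{equation}\label{eq:removed}
\sum_{y\in R}f(y)=O\Big(n+e^{-bn}p\sum_{y\in Y}f(y)\Big).
\end{equation}
The argument is a weighted form of the disjointness lemma of \citet{et90}.
Pair each $y\in R$ with another member of $S$ close to it. Go through these
pairs in decreasing order of $f(y)$, and keep a pair if it is disjoint from
those already kept. A pair meets at most $2L+2$ pairs. Hence
$\sum_Rf\leq(2L+2)Z$, where $Z$ is the largest value of $\sum f(y)$ over
families of disjoint close pairs $(y,y')$ in $S$. Expand
$e^{sZ}=\prod(1+(e^{sf(y)}-1))$ as a sum over subfamilies. A given family of
$j$ disjoint pairs lies in $S$ with probability $p^{2j}$, so
\[
\E\,e^{sZ}\leq\exp\Big(p^2Be^s\sum_{y\in Y}f(y)\Big).
\]
Taking $e^s=(Bp)^{-1/2}$ and using Markov's inequality gives
\eqref{eq:removed}.

For each $\theta$, the number of its candidates in $S$ is binomial with mean
$N_w\geq n^2$. It is at least $N_w/2$ except with probability $e^{-n^2/8}$.
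Apply \eqref{eq:removed} to the indicator of the candidates. With probability
$1-o(1)$, every $\theta$ has at least $N_w/3$ candidates in $\mathcal{C}$.
The chosen set is then always a candidate, which proves (a).

Apply \eqref{eq:removed} also to $f=n^{20}Mm(y,\cdot)$. By
\eqref{eq:compete}, with probability $1-o(1)$,
\begin{equation}\label{eq:absorbed}
\sum_{y'\in R}m(y,y')=o(1/M)\quad\text{for all }y\in Y.
\end{equation}

\emph{Step 4: Posteriors.} For $y\in Y$, let $\pi_y(\theta)$ be the
probability that $\theta$ chooses $y$ from the list made of $y$ and the
members of $S$ that are not close to $y$. Let $F_y$ be the sum of
$\Pr(\theta)\pi_y(\theta)$ over the typical $\theta$ for which $y$ is a
candidate. Let $F_{y,t}$ be the part of this sum with $t\in\theta$. Changing
whether $y'\in S$ changes either sum by at most $m(y,y')$. By
\eqref{eq:bernstein}, \eqref{eq:compete} and a union bound, with probability
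$1-o(1)$ all these sums are within $1/(nM)$ of their means.

The mean of $F_y$ does not depend on $y$, and $F_y$ is independent of the
event $y\in S$. So $M\,\E F_y=\E\sum_{y'\in S}F_{y'}$. Removing competitors
can only raise the probability that a set is chosen. The last sum is
therefore at least the probability that $\theta$ is typical and has a
candidate in $S$. Thus $\E F_y\geq(1-o(1))/M$.

By symmetry, $\E F_{y,t}$ takes one value for $t\in y$ and another for
$t\notin y$. Averaging over $t\in y$ replaces $\one\{t\in\theta\}$ by
$|\theta\cap y|/|y|$. By Step 1 and \eqref{eq:excess}, this ratio is
$\mu^++o(1)$, except on terms of total probability $o(1/M)$. Hence
$\E F_{y,t}=(\mu^++o(1))\E F_y$ for $t\in y$. In the same way,
$\E F_{y,t}=(\mu^-+o(1))\E F_y$ for $t\notin y$.

Fix a realization of $S$ with all the properties above, and let
$y\in\mathcal{C}$. No other member of $S$ is close to $y$. So, when $y$ is a
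candidate for $\theta$, the probability that $\theta$ chooses $y$ from
$\mathcal{C}$ differs from $\pi_y(\theta)$ only if a member of $R$ is also a
candidate. By \eqref{eq:absorbed},
\[
\Pr(y,\ \theta\text{ typical})=F_y+o(1/M),\qquad
\Pr(y,\ \theta\text{ typical},\ t\in\theta)=F_{y,t}+o(1/M).
\]
Finally, condition on an atypical size $w$. If $N_w\leq2n^4$, then $y$ is
chosen with probability at most $2n^4/M$. Otherwise all candidates tie, and
$y$ is chosen with probability at most $(N_w/M)(3/N_w)$. Hence
$\Pr(y,\ \theta\text{ atypical})=o(1/M)$. Parts (b) and (c) follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
\emph{Upper bound.} Fix a one-message mechanism and an equilibrium, and
regard rejection as a message. For a message $m$ of positive probability, let
$\mu_t(m)$ be the posterior on task $t$ and $\alpha_t(m)$ the distribution of
its allocation. Then $\alpha_t(m)$ is credible at $\mu_t(m)$. Let $\tau$ be
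the distribution of $(\mu_t(m),\alpha_t(m))$ when $t$ is uniform. It is an
experiment and gives both parties their equilibrium payoffs. Since the agent
can reject, it satisfies the participation constraint.

Fix $t$ and the types of the other tasks. Suppose that $m_0$ is sent with
positive probability when $\theta_t=0$, and $m_1$ when $\theta_t=1$. Adding
the two incentive constraints gives
$h(\alpha_t(m_1))\geq h(\alpha_t(m_0))$. The other types are independent of
$\theta_t$, so for every $c$,
\[
\Pr\big(h(\alpha_t(m))\geq c\,|\,\theta_t=1\big)\geq
\Pr\big(h(\alpha_t(m))\geq c\,|\,\theta_t=0\big).
\]
Equivalently, $\E[(\mu_t(m)-\mu_0)\one\{h(\alpha_t(m))\geq c\}]\geq0$.
Averaging over $t$ gives the dominance constraints.

Finally, $\E K(\mu_t(m))$ is the mutual information between $\theta_t$ and
$m$. By independence, the sum of these terms is at most the entropy of $m$,
which is at most $nC$. So $\tau$ is feasible in \eqref{eq:one}.

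\emph{Lower bound.} Take a feasible $\tau$. Mixing in a small weight on
$(\mu_0,a^\circ)$ makes the participation and capacity constraints strict.
Decompose the result by Lemma \ref{lem:pairs}. By Assumption
\ref{as:generic}, we can move the posteriors of each two-atom component
slightly, keeping its lotteries and its mean, so that the posteriors are
interior and all allocations are strictly credible. Point masses are already
strictly credible. These changes can be arbitrarily small, so it suffices to
approach the value of the modified $\tau$.

Divide the tasks into groups, one for each component, with sizes proportional
to the weights up to rounding. A group with a point mass receives that
lottery on every task. For a group with two atoms, the agent names a set $y$
from the family in Lemma \ref{lem:code}. Tasks in $y$ receive $\alpha^+$ and
the others receive $\alpha^-$. The mechanism draws the first-period
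components of these lotteries, and the principal's strategy supplies the
second-period components. The number of messages is
$\exp(n\E_\tau[K]+O(1))$, so the capacity limit is met for large $n$.

All sets in a family have the same size. The agent's total payoff from a
group therefore depends on $y$ only through the term
$(h(\alpha^+)-h(\alpha^-))|\theta\cap y|$. So it is optimal to choose as in
Lemma \ref{lem:code}, independently across groups, and to accept when the
resulting payoff is nonnegative. If her types are typical in every group,
part (a) shows that this payoff is at least $\E_\tau[u]-o(1)>0$.

By part (b), every message has positive probability, and conditioning on
acceptance changes the posteriors by $o(1)$. By part (c), after every message
the posterior on every task is within $o(1)$ of its target. For large $n$,
the principal's strategy is thus his unique best response. This is an
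equilibrium, and his payoff tends to $\E_\tau[v]$.
\end{proof}

\section{Proofs of Section 3.2}\label{app:two}

Distances between distributions are measured in the $\ell^1$ norm
$\|\cdot\|$.

\paragraph{Graphs and lifts:}
A \emph{$D$-graph} is a finite connected $D$-regular bipartite graph, with
\emph{keys} on one side and \emph{answers} on the other. Each answer belongs
to a question $j\in\{1,\dots,D\}$, and each key is adjacent to exactly one
answer to each question. An example has the points of $\{1,\dots,D\}^D$ as
keys, and the lines in direction $j$ as the answers to question $j$. The
\emph{girth} of a graph is the length of its shortest cycle.

Let $\Gamma$ be a finite group, and assign an element $\phi(e)\in\Gamma$ to
each edge $e$. Form the graph with vertices $(\nu,g)$, for $\nu$ a vertex and
$g\in\Gamma$, in which $(z,g)$ is joined to $(y,\phi(e)g)$ whenever $e$ joins
the key $z$ to the answer $y$. A \emph{lift} is a connected component of this
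graph. It is again a $D$-graph, and its girth is no smaller.

In a \emph{parity lift}, $\Gamma$ is the group of sets of edges under
symmetric difference, and $\phi(e)=\{e\}$. We need two facts, the second of
which is the wall property in \citet{ags12}.
\begin{enumerate}
\item[(L1)] \emph{A parity lift at least doubles the girth.} A cycle projects
to a closed walk that never backtracks. The edges of this walk contain a
cycle, and each is used an even number of times.
\item[(L2)] \emph{Let $(\nu,w)$ and $(\nu',w')$ be vertices of a parity lift
with $\nu\neq\nu'$. If $|w\triangle w'|$ is less than the girth of the
original graph, then $w\triangle w'$ is a path from $\nu$ to $\nu'$.} Indeed,
it is the set of edges used an odd number of times by a walk from $\nu$ to
$\nu'$. It is thus a forest whose only vertices of odd degree are $\nu$ and
$\nu'$.
\end{enumerate}

\paragraph{Tables:}
A \emph{table} consists of a $D$-graph, a finite set $T$ of rows, and for
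each row $t$ a type $c_t(z)$ for each key and an allocation $a_t(y)$ for each
answer. A \emph{response} is a tuple $\by=(y_1,\dots,y_D)$ in which $y_j$ is
an answer to question $j$. Let $\rho_t(\by)$ be the empirical distribution of
$a_t(y_1),\dots,a_t(y_D)$. The neighbors of a key $z$ form a response, which
we call the response of $z$. We write $\rho_t(z)$ for its empirical
distribution.

\begin{lemma}\label{lem:design}
Let $P$ be a rational distribution on $\Theta\times A'$, where
$A'\subseteq A$, with all entries at least $p_0>0$. Let $\lambda$ be its
marginal on $\Theta$, and write $\beta(\theta)=P(\cdot\,|\,\theta)$ and
$\mu_a=P(\cdot\,|\,a)$. Say that row $t$ is \emph{exact} for the key $z$ if
$\rho_t(z)=\beta(c_t(z))$. For every $\eta>0$ there is a table with
$D\geq2/\eta$, in which distinct keys have distinct responses, such that the
following hold when $t$ is uniform on $T$.
\begin{enumerate}
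\item[(a)] The law of $(c_t(z),\rho_t(z))$ is the same for all keys. The law
of $c_t(z)$ is $\lambda$, and $t$ is exact for $z$ with probability at least
$1-\eta$.
\item[(b)] For every row $t$ and answer $y$, the row is exact for all but at
most one neighbor of $y$. The empirical distribution of $c_t$ over the
neighbors of $y$ is within $\eta$ of $\mu_{a_t(y)}$.
\item[(c)] If $z$ and $y$ are adjacent, the law of $(c_t(z),a_t(y))$ is
within $\eta$ of $P$.
\item[(d)] If they are not adjacent, it is within $\eta$ of the law of
$(\theta,a)$ for some random triple $(\theta,\theta',a)$. Here $\theta$ and
$\theta'$ have law $\lambda$, $\Pr(\theta\neq\theta')\geq p_0-\eta$, and $a$
has law $\beta(\theta')$ given $(\theta,\theta')$.
\item[(e)] For every response $\by$ there are keys $z_1,\dots,z_D$ such that
\[
\E\Big\|\rho_t(\by)-\frac1D\sum_{j=1}^D\beta(c_t(z_j))\Big\|\leq\eta.
\]
\end{enumerate}
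\end{lemma}

\begin{proof}
Take $D\geq3$ such that $4\sqrt{|A|/D}\leq\eta$ and such that all the vectors
$D\beta(\theta)$ and $D\mu_a$ have integer entries. Put $R=8D^{10}$. By (L1),
there is a $D$-graph $X_0$ with girth greater than $D^2R$. We lift it twice.
The first lift carries labelings that behave like a Markov chain along short
paths. The second makes the labels of distant vertices nearly independent.

\emph{Step 1: Labelings.} Choose a finite set $\Sigma$ of \emph{states}, with
maps $f:\Sigma\to\Theta$ and $g:\Sigma\to A'$, such that $(f,g)$ has law $P$
under the uniform distribution. If $|\Sigma|$ is sufficiently divisible,
$\Sigma$ has two partitions into blocks of size $D$. On each \emph{key
block}, $f$ is a constant $\theta$ and $g$ has empirical distribution
$\beta(\theta)$. On each \emph{answer block}, $g$ is a constant $a$ and $f$
has empirical distribution $\mu_a$. Let $r$ and $s$ be permutations of
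$\Sigma$ whose cycles are the key blocks and the answer blocks, respectively.

Let $\Pi$ be the set of families $\pi=(\pi_\nu)$, indexed by the vertices of
$X_0$, in which $\pi_\nu$ is a bijection from the edges at $\nu$ to
$\mathbb{Z}_D$. Let $\Gamma=\mathrm{Sym}(\Sigma)^\Pi$. For an edge $e$
joining $z$ to $y$, put
\[
\phi(e)=\big(s^{-\pi_y(e)}r^{\pi_z(e)}\big)_{\pi\in\Pi}.
\]
Let $X$ be a corresponding lift. A \emph{labeling} is a pair
$(\pi,\sigma_0)\in\Pi\times\Sigma$. To the edge of $X$ that lies over $e$ and
joins $(z,\psi)$ to $(y,\psi')$, it assigns the state
\[
r^{\pi_z(e)}\psi_\pi(\sigma_0)=s^{\pi_y(e)}\psi'_\pi(\sigma_0).
\]
The states around a key of $X$ form a key block, and we label the key with
their common value of $f$. The states around an answer form an answer block,
and we label the answer with their common value of $g$.

A uniformly random labeling has the following property.
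\begin{enumerate}
\item[(M)] Along a path in $X$ with at most $R+1$ edges, each state is
uniform on $\Sigma$. Given the earlier states, the next one is uniform on the
other $D-1$ members of the current state's key block or answer block,
according to the kind of vertex being crossed.
\end{enumerate}
Indeed, the first state is uniform and independent of $\pi$. Crossing a
vertex applies a power of $r$ or $s$ whose exponent is uniform on
$\mathbb{Z}_D\setminus\{0\}$. The vertices of the path lie over distinct
vertices of $X_0$, so these exponents are independent. Note that the uniform
distribution on $D-1$ members of a block is at distance $2/D$ from the
uniform distribution on the whole block.

\emph{Step 2: Cuts.} Say that two edges of $X$ \emph{interfere} if an
endpoint of one is within distance $2$ of an endpoint of the other. Because
the girth is large, every edge interferes with the same number $H$ of edges,
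including itself, and $D^2\leq H\leq2D^3$. Order the edges of $X$ uniformly
at random. \emph{Cut} each edge that precedes all other edges with which it
interferes, and let $Q$ be the set of cut edges. Each edge is cut with
probability $1/H$, and no two cut edges interfere.

Any set $F$ of more than $R$ edges contains at least $R/H^2$ edges whose sets
of interfering edges are disjoint. These edges are cut independently, so
\begin{equation}\label{eq:hit}
|F|>R\quad\Longrightarrow\quad
\Pr(F\cap Q=\emptyset)\leq e^{-R/H^3}\leq1/D.
\end{equation}

\emph{Step 3: The table.} The graph of the table is a parity lift
$\widetilde X$ of $X$. It has no cycles of length four, so distinct keys have
distinct responses. A row consists of an ordering of the edges of $X$
together with one labeling $\ell_b$ for every set $b$ of edges of $X$. In a
uniform row these objects are independent and uniform. The row gives the
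vertex $(\nu,w)$ of $\widetilde X$ the label that $\ell_{w\cap Q}$ gives to
$\nu$. Thus $(\nu,w)$ and $(\nu',w')$ use the same labeling if
$w\triangle w'$ contains no cut edge, and independent labelings otherwise. An
edge of $\widetilde X$ is called cut if it lies over a cut edge.

\emph{Step 4: Parts (a)--(c).} A key has at most one cut edge, and it has one
with probability $D/H\leq1/D$. If it has none, the row is exact for it. If it
has one, then
\[
(c_t(z),\rho_t(z))=\big(\theta,\ \beta(\theta)+(\delta_{a'}-\delta_a)/D\big),
\]
where $(\theta,a)$ has law $P$ and $a'$ is an independent draw from the
marginal of $P$ on $A'$. This proves (a).

Cut edges at two neighbors of an answer would interfere. So at most one
neighbor has a cut edge, and the other neighbors use the answer's labeling.
This proves (b). An edge is cut with probability $1/H$, and otherwise the
labels of its endpoints have law $P$. This proves (c).

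\emph{Step 5: Part (d).} Write $z=(\bar z,w)$, $y=(\bar y,w')$ and
$F=w\triangle w'$, and condition on $Q$. If $F$ meets $Q$, the two labels are
independent. Their law has the required form with $\theta$ and $\theta'$
independent, and then $\Pr(\theta\neq\theta')\geq p_0$. By \eqref{eq:hit},
this settles the case $|F|>R$ with an error of at most $2/D$.

Suppose that $|F|\leq R$ and that $F$ does not meet $Q$. By (L2), $F$ is a
path from $\bar z$ to $\bar y$. It has at least three edges, because $z$ and
$y$ are not adjacent. Let $\theta$ and $\theta'$ be the labels of its first
and last keys. By (M) at the last key, the law of $a_t(y)$ given
$(\theta,\theta')$ is within $2/D$ of $\beta(\theta')$. Every answer block
contains a fraction at least $p_0$ of each type. So, by (M) at the answer
that precedes the last key, $\Pr(\theta'\neq\theta)\geq p_0-1/D$. Averaging
over $Q$ proves (d).

\emph{Step 6: Part (e).} Write $y_j=(\bar y_j,w_j)$ and
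$F_{ij}=w_i\triangle w_j$. The answers $\bar y_j$ are distinct, since they
belong to different questions. Call a pair $i\neq j$ \emph{near} if
$|F_{ij}|\leq R$. By (L2), $F_{ij}$ is then a path from $\bar y_i$ to
$\bar y_j$. The union of these paths has at most $D^2R$ edges, so it is a
forest. Root each of its trees at a key. If $\bar y_j$ lies in the forest,
let $e_j$ be its edge toward the root. Otherwise let $e_j$ be any edge at
$\bar y_j$. Let $z_j$ be the key joined to $y_j$ by the edge over $e_j$.

Let $\sigma_j$ be the state of $e_j$ under the labeling used by $y_j$, and
put
\[
\xi_j=\delta_{g(\sigma_j)}-\beta(f(\sigma_j))\in\mathbb{R}^{A'}.
\]
Then $\E[\xi_j\,|\,Q]=0$, $\|\xi_j\|_\infty\leq1$ and $\|\xi_j\|_2^2\leq2$.
We claim that $\E\langle\xi_i,\xi_j\rangle\leq2/D$ whenever $i\neq j$.

Condition on $Q$. If $F_{ij}$ meets $Q$, the two vectors are independent and
the conditional expectation is zero. By \eqref{eq:hit}, this proves the claim
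for pairs that are not near.

Suppose that the pair is near and that both answers use the same labeling. A
path in a rooted tree contains the edge toward the root of at least one of
its endpoints, say $e_j$. Then either $e_i$ is the first edge of $F_{ij}$, or
$e_i$ followed by $F_{ij}$ is a path. In both cases there is a path with at
least two and at most $R+1$ edges, which begins with $e_i$, ends with $e_j$,
and enters $e_j$ through a key. By (M),
$\|\E[\xi_j\,|\,\xi_i,Q]\|\leq2/D$. The claim follows.

Therefore $\E\|D^{-1}\sum_j\xi_j\|_2^2\leq4/D$. By the Cauchy--Schwarz
inequality, $\E\|D^{-1}\sum_j\xi_j\|\leq2\sqrt{|A|/D}$. Unless $e_j$ is cut,
$\xi_j=\delta_{a_t(y_j)}-\beta(c_t(z_j))$. Hence the expectation in (e) is at
most $2\sqrt{|A|/D}+2/H\leq\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
\emph{Step 1: Upper bound.} Fix any mechanism and equilibrium. Let $P$ be the
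law of the type and the allocation of a uniformly chosen task. The beliefs at
which an allocation is credible form a convex set, so $P$ is a scheme. Since
the agent can reject, $\E_P[u]\geq0$.

Let $\kappa$ be a distribution on $\Theta^2$ with both marginals equal to
$\mu_0$. The agent can draw $\theta_t'$ from $\kappa(\cdot\,|\,\theta_t)$,
independently across tasks, and behave as if her types were the $\theta_t'$.
Her expected payoff is then $\sum\kappa(\theta,\theta')U_P(\theta,\theta')$.
So the diagonal distribution maximizes this expression over all such
$\kappa$. By linear programming duality there are functions $x'$ and $x$ with
$x'(\theta)+x(\theta')\geq U_P(\theta,\theta')$, and with equality on the
diagonal. Then $(P,x)$ is feasible in \eqref{eq:two}. Hence $V_n^d\leq V^2$.

\emph{Step 2: Strict schemes.} Let $A'$ be the set of allocations that are
credible at some belief. Call a feasible pair $(P,x)$ \emph{strict} if $P$ is
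positive on $\Theta\times A'$, every $a\in A'$ is strictly credible at its
posterior, and the constraints of \eqref{eq:two} are strict, apart from those
with $\theta=\theta'$. We show that strict pairs are dense among feasible
ones.

Write $u_\theta=u(a^\circ,\theta)$. For a small $\zeta>0$, let $P^\circ$ give
type $\theta$ the allocation $a^\circ$ with probability
$\frac12+\zeta u_\theta$, and $a^*$ otherwise. By the two assumptions,
$P^\circ$ is a scheme and $\E_{P^\circ}[u]>0$. With
$x^\circ(\theta)=\zeta u_\theta^2/2$, the slack in its incentive constraint
for $\theta\neq\theta'$ is $\zeta(u_\theta-u_{\theta'})^2/2>0$.

By Assumption \ref{as:generic}, each $a\in A'$ is strictly credible at some
interior belief. Let $P^\bullet$ induce each of these beliefs, with its
allocation, with a small probability. With the remaining probability let it
reveal the type and use a credible allocation. For any feasible $(P,x)$ and
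all small $\epsilon>0$, the pair
\[
(1-\epsilon-\epsilon^2)(P,x)+\epsilon(P^\circ,x^\circ)
+\epsilon^2(P^\bullet,0)
\]
is strict. It therefore suffices to approach the value of a strict pair
$(P^\star,x)$.

\emph{Step 3: The mechanism.} Take a small $\eta>0$, and a rational
distribution $P$ on $\Theta\times A'$ within $\eta$ of $P^\star$. Below, the
constants $p_0,\gamma>0$ and those in $O(\cdot)$ depend only on the
primitives and on $(P^\star,x)$. For small $\eta$, the entries of $P$ are at
least $p_0$, the number $W=\E_P[u]$ is at least $\gamma$, and
\[
U_P(\theta,\theta')\leq U_P(\theta,\theta)-x(\theta)+x(\theta')
-\gamma\one\{\theta\neq\theta'\}.
\]
Let $\lambda$ be the marginal of $P$ on $\Theta$. If $\theta'$ has law
$\lambda$ and the law of $\theta$ is within $2\eta$ of $\lambda$, it follows
that
\begin{equation}\label{eq:lie}
\E\,U_P(\theta,\theta')\leq W-\gamma\Pr(\theta\neq\theta')+O(\eta).
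\end{equation}

Take the table of Lemma \ref{lem:design}. Let $n'$ be the largest multiple of
$|T|$ that is at most $n$. The last $n-n'$ tasks receive $a^*$. Repeat every
row $n'/|T|$ times, which preserves the conclusions of the lemma, so that
there are $n'$ rows. The agent's first message is a bijection between the
first $n'$ tasks and the rows. A question $j$ is drawn uniformly, and her
second message is an answer $y$ to it. The task in row $t$ receives the
first-period component of $a_t(y)$. The principal's strategy is to choose the
second-period component of $a_t(y)$.

A \emph{plan} for the agent is a bijection together with a response $\by$.
Let $\vartheta_t$ be the true type of the task she puts in row $t$. Up to the
factor $n'/n$, the plan pays her $\E\,u(\rho_t(\by),\vartheta_t)$, where $t$
is uniform. Her best payoff and her number of optimal plans depend only on
the empirical distribution $\hat\mu$ of the $n'$ types. Let her reject if the
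best payoff is negative, and otherwise randomize uniformly over all optimal
plans. After a deviation of her own, let her give an optimal answer. This
strategy is sequentially rational. It remains to check the principal's
strategy.

\emph{Step 4: Optimal plans follow a key.} Call $\hat\mu$ \emph{typical} if
$\|\hat\mu-\mu_0\|\leq\eta$, so that $\|\hat\mu-\lambda\|\leq2\eta$. Fix a
typical $\hat\mu$. For any key $z$, the agent can arrange that
$\vartheta_t=c_t(z)$ on all but a fraction $\eta$ of the rows, and use the
response of $z$. By (c), this pays at least $W-O(\eta)>0$. So she accepts.

Consider any optimal plan, and let $z_1,\dots,z_D$ be the keys that (e)
provides for its response. By (e) and \eqref{eq:lie}, its payoff is at most
\[
W-\frac{\gamma}{D}\sum_j\Pr\big(\vartheta_t\neq c_t(z_j)\big)+O(\eta).
\]
Hence some key $z$ satisfies
\begin{equation}\label{eq:match}
\Pr\big(\vartheta_t\neq c_t(z)\big)=O(\eta).
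\end{equation}
Given this bijection, (c) shows that an answer adjacent to $z$ pays at least
$W-O(\eta)$. By (d) and \eqref{eq:lie}, any other answer pays at most
$W-\gamma p_0+O(\eta)$. So, for small $\eta$, every optimal plan uses the
response of a unique key $z$, and it satisfies \eqref{eq:match} for that key.

\emph{Step 5: The principal's beliefs.} We use three symmetries.

First, the prior and the agent's strategy are invariant under permutations of
the $n'$ tasks. So, given acceptance, the first message is uniform and
independent of $(\vartheta,\by)$.

Second, by (a), the lists $(\rho_t(z))_t$ for different keys are permutations
of one another. Every key therefore has the same number of optimal plans.
Given a typical $\hat\mu$, the key is uniform.

Third, given a typical $\hat\mu$ and the key $z$, the law of $\vartheta$ is
invariant under permutations of rows with the same $\rho_t(z)$. Consider the
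rows that are exact for $z$ and have $c_t(z)=\theta$. They all have the same
probability that $\vartheta_t\neq\theta$. By (a), they make up a fraction at
least $p_0-\eta$ of all rows. By \eqref{eq:match}, this common probability is
$O(\eta)$.

Now condition on a typical $\hat\mu$, on the first message, on the question,
and on the answer $y$. The key is uniform on the $D$ neighbors of $y$. By (b)
and the third symmetry, for \emph{every} row $t$ the law of $\vartheta_t$ is
within $O(\eta)$ of $\mu_{a_t(y)}$. It is thus within $O(\eta)$ of
$P^\star(\cdot\,|\,a_t(y))$.

Given the question and a typical $\hat\mu$, each answer has a positive
probability that does not depend on $n$. The probability that $\hat\mu$ is
atypical tends to zero. Hence every history of the conversation has positive
probability, and dropping the conditioning on typicality changes each
posterior by $o(1)$, uniformly. Since $P^\star$ is strict, for small $\eta$
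and all large $n$ the allocation $a_t(y)$ is strictly credible on every task
after every history. The strategies form an equilibrium.

By (c) and \eqref{eq:match}, the principal's payoff in this equilibrium is at
least $\E_{P^\star}[v]-O(\eta)-o(1)$. The questions and answers depend on
$P^\star$ and $\eta$ but not on $n$. Letting $n\to\infty$ and then
$\eta\to0$, and using Step 2, gives $\liminf_nV_n^2\geq V^2$. Together with
Step 1, this proves the theorem.
\end{proof}

\end{document}
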